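# A THRESHOLD FOR THE OPTIMALITY OF THE MEDIAN ON STATIONARY GAUSSIAN OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

> The location of a stationary Gaussian process is estimated from an ergodic process within $\bar\rho$ distance $\varepsilon$ of it. For the Hamming metric and $\varepsilon<1/2$, no estimator has smaller maximum asymptotic bias than the median if the absolute sum of the serial correlations is below a constant depending on $\varepsilon$. The correlations may have any signs. For a first order autoregression with coefficient $a$, the median can be beaten at every level $\varepsilon$ if and only if $a<\sqrt3-2$. For $a\ge\sqrt3-2$ it is minimax when $\varepsilon$ is sufficiently near $1/2$. For bounded strictly concave metrics, one negative partial correlation is enough to make all estimators based on the marginal distribution suboptimal.

**1. Introduction.** Papantoni-Kazakos and Gray (1979) carried the qualitative robustness of Hampel (1971) over to stationary observations. They measured contamination by the $\bar\rho$ distance, and they allowed estimators to depend on the sample distribution of $K$ consecutive observations. In their last section they proposed estimating location from a $K$th order equation $\int\Psi(x_1-u,\dots,x_K-u)\,d\nu^K=0$. We ask when this extra freedom reduces the bias that a $\bar\rho$ perturbation can cause.

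For independent observations the median has minimax bias (Huber (1964)). The usual lower bound exhibits one distribution close to two members of the model (see also Donoho and Liu (1988)). For dependent observations one must exhibit a whole process, and it need not exist. Gastwirth and Rubin (1975) and Portnoy (1979) studied the variance of robust location estimators under dependence, and Boente, Fraiman and Yohai (1987) developed the qualitative theory. The closest work on bias known to us is that of Liu, Park, Rekatsinas and Tzamos (2021). They bound the order of magnitude of the error for Gaussian vectors with corrupted coordinates, and show that linear relations among the coordinates can reduce it. Our lower bounds are exact.

When all partial correlations are nonnegative, the required process comes from a standard reflection argument. We show that this argument cannot work in any other Gaussian case. Our main results are that, for gross errors, the median nevertheless remains exactly minimax under sufficiently weak dependence of any signs (Theorem 4.1), and that for autoregressions it is minimax at some level precisely when $a\ge\sqrt3-2$ (Theorem 5.1). Below this value an estimator of the form proposed by Papantoni-Kazakos and Gray, with $K=5$, does better.

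The proofs use the cluster representation of Edwards and Sokal (1988), in the form for real variables described by Cohen-Alloro and Peled (2017). Under negative dependence some clusters contribute with the wrong sign. The new step is to break each of these into clusters that contribute with the right sign, and to show that none of the latter is used too heavily.

**2. Preliminaries.** Let $\mu$ be the law of a stationary ergodic Gaussian process $\{X_i\}$ with mean zero, covariances $r_k$ and variance $r_0=\sigma^2>0$. Its spectral measure has no atoms, so its finite covariance matrices are nonsingular. Let $\mu_\theta$ be the law of $\{X_i+\theta\}$. A superscript $K$ denotes restriction to $K$ consecutive coordinates.

We use metrics $\rho(x,y)=\varphi(|x-y|)$, where $\varphi$ is bounded, concave, nondecreasing and zero only at zero. The *Hamming metric*, $\varphi=1_{(0,\infty)}$, counts gross errors. Put $\rho_K(x,y)=K^{-1}\sum_i\rho(x_i,y_i)$. The distance $\bar\rho_K$ is the minimum of $E\rho_K$ over couplings of the $K$th order restrictions, and $\bar\rho=\sup_K\bar\rho_K$.

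Two ergodic processes are the coordinates of an ergodic pair process with $E\rho(Y_0,Z_0)=\bar\rho$ (Gray, Neuhoff and Shields (1975); Papantoni-Kazakos and Gray (1979)). This needs only lower semicontinuity of $\rho$, and so covers the Hamming metric: concatenate independent optimal $K$-blocks, randomize the phase, pass to a weak limit and choose an ergodic component.

DEFINITION. The *bias* $B(S,\varepsilon)$ of a sequence of estimators $S=\{S_n\}$ is the infimum of those $b$ such that $\nu(|S_n-\theta|>b)\to0$ for every $\theta$ and every stationary ergodic $\nu$ with $\bar\rho(\mu_\theta,\nu)\le\varepsilon$. The sequence is *minimax at level* $\varepsilon$ if no sequence has smaller bias. Competitors may depend on $\mu$ and $\varepsilon$ and need not be equivariant.

Set $\psi(x)=\frac12\operatorname{sgn}(x)\varphi(2|x|)$. Concavity gives

$$\psi(y)-\psi(z)\le\rho(y,z).\tag{2.1}$$

The function $\lambda(u)=E\psi(X_0+u)$ is odd and has positive derivative. Throughout, $0<\varepsilon<\frac12\sup\varphi$, and $t>0$ is defined by $\lambda(t)=\varepsilon$. Let $M_n$ be the midpoint of the interval at which $u\mapsto\sum_i\psi(x_i-u)$ changes sign. For the Hamming metric, $M_n$ is the median and

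$$t=\sigma\Phi^{-1}(\tfrac12+\varepsilon).$$

Call a sequence *first order* if, under each ergodic process with a positive marginal density, it converges in probability to a number determined by that density. The sequence $M$ is an example.

LEMMA 2.1. *$B(M,\varepsilon)=t$, and every first order sequence has bias at least $t$.*

PROOF. If $\bar\rho(\mu_\theta,\nu)\le\varepsilon$, then by (2.1) the $\nu$-mean of $\psi(x_0-u)$ is within $\varepsilon$ of $\lambda(\theta-u)$. The ergodic theorem gives $B(M,\varepsilon)\le t$.

Let $f_\pm$ be the marginal densities of $\mu_{\pm t}$. In a process with law $\mu_t$, reverse each positive value $y$ independently with probability $\frac12(1-f_-(y)/f_+(y))$. The cost is $\int_0^\infty(f_+-f_-)\psi=\varepsilon$. The resulting process $W$ is ergodic, with marginal density $\frac12(f_++f_-)$. The process $-W$ has the same marginal and is within $\varepsilon$ of $\mu_{-t}$. A common limit of the estimates is at distance at least $t$ from one of $\pm t$. ∎

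Say that *condition* $(\mathrm C_K)$ holds if $Y\sim\mu_t^K$ and $Z\sim\mu_{-t}^K$ can be coupled so that every pair $(Y_i,Z_i)$ gives equality in (2.1). Equivalently, $\bar\rho_K(\mu_t,\mu_{-t})$ equals its lower bound $2\varepsilon$.

LEMMA 2.2. (a) *If $(\mathrm C_K)$ holds for all $K$, then $M$ is minimax at level $\varepsilon$.*

(b) *If $(\mathrm C_K)$ fails, there is a bounded odd Lipschitz function $\Psi$ on $\mathbb R^K$ such that the least root $S_n$ of*

$$\sum_{i=0}^{n-K}\Psi(x_i-u,\dots,x_{i+K-1}-u)=0\tag{2.2}$$

*has $B(S,\varepsilon)<t$. (Put $S_n=0$ if there is no least root.)*

PROOF. (a) Take an ergodic pair process $(Y,Z)$ attaining $\bar\rho(\mu_t,\mu_{-t})=2\varepsilon$. At each time choose $Y_i$ or $Z_i$ by an independent fair coin. This gives an ergodic $\nu$ within $\varepsilon$ of both $\mu_t$ and $\mu_{-t}$. For $b<t$ the events $|S_n-t|\le b$ and $|S_n+t|\le b$ are disjoint, so their $\nu$-probabilities cannot both tend to one.

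(b) Here $\bar\rho_K>2\varepsilon$. By Kantorovich–Rubinstein duality for lower semicontinuous metrics (Villani (2003), Theorem 1.14), $\bar\rho_K$ is the supremum of the differences of means of functions satisfying

$$|\Psi(x)-\Psi(y)|\le\rho_K(x,y).\tag{2.3}$$

Write $\Lambda_\Psi(u)=\int\Psi\,d\mu_u^K$, a bounded continuous function of $u$. Taking an odd part, we obtain an odd $\Psi_0$ satisfying (2.3) with $\Lambda_{\Psi_0}(t)>\varepsilon$.

Put $\Psi=\alpha\Psi_0+(1-\alpha)K^{-1}\sum_i\psi(x_i)$. We have $\Lambda_{\Psi_0}>\varepsilon$ near $t$, and $\lambda$ is strictly increasing. Hence for small $\alpha>0$ there is a $t'\in(0,t)$ with $\inf_{u\ge t'}\Lambda_\Psi(u)>\varepsilon$. Convolve $\Psi$ with a narrow centered Gaussian density. This preserves oddness and (2.3), and makes $\Psi$ Lipschitz. It changes $\Lambda_\Psi$ uniformly little, since $\mu^K$ has a density.

Let $\nu$ be ergodic and within $\varepsilon$ of $\mu_\theta$. Its $K$th order sample distributions converge weakly, almost surely. The translates of $\Psi$ are uniformly bounded and Lipschitz, so the left side of (2.2), divided by $n$, converges uniformly in $u$. By (2.3) its limit is within $\varepsilon$ of $\Lambda_\Psi(\theta-u)$. Thus eventually roots exist and all lie within $t'$ of $\theta$. ∎

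**3. Reflection couplings.** If $\varphi$ is strictly concave, equality holds in (2.1) exactly when $y=z$ or $y=-z\ge0$, as is familiar from transport with concave costs (McCann (1999)). Condition $(\mathrm C_K)$ then asks for a coupling that only reverses signs.

Let $\Sigma_F$ be the covariance matrix of $(X_i)_{i\in F}$. *Condition* (P) is that $\Sigma_F^{-1}$ has nonpositive off-diagonal entries for every finite $F$. That is, all partial correlations are nonnegative.

THEOREM 3.1. (a) *Under* (P), *$M$ is minimax for every $\varphi$ and every level.*

(b) *If $\varphi$ is strictly concave and* (P) *fails, then at every level some estimator* (2.2) *has smaller bias than all first order sequences.*

PROOF. Fix $F$, and put $Q=\Sigma_F^{-1}$ and $h=tQ\mathbf 1$. Let $Y$ and $Z$ be the restrictions to $F$ of processes with laws $\mu_t$ and $\mu_{-t}$. Their vectors of absolute values have the same law. Given $|Y_i|=b_i$ for all $i$, the signs $\zeta_i$ of $Y$ have the Ising law proportional to

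$$\exp\Big(-\sum_{i<j}Q_{ij}b_ib_j\zeta_i\zeta_j+\sum_ih_ib_i\zeta_i\Big).\tag{3.1}$$

For $Z$, replace $h$ by $-h$.

(a) Under (P) we have $r_k\ge0$, and the regression vectors $Q(r_{i-k})_{i\in F}$ are nonnegative for all $k$. Sum them over $|k|\le N$, divide by $\sum_{|k|\le N}r_k$, and let $N\to\infty$. This gives $h\ge0$. An Ising law with nonnegative interactions increases stochastically with its fields (Holley (1974)). We may therefore couple so that $|Y_i|=|Z_i|$ and $Y_i\ge Z_i$, and Lemma 2.2(a) applies.

(b) By Lemmas 2.1 and 2.2 it suffices to deduce (P) from the existence of such couplings. They imply $E\zeta_i\ge0$ under (3.1) for almost all $b$, and by continuity for all $b\ge0$. Differentiating at $b_i=0$ gives

$$h_i-\sum_{j\ne i}Q_{ij}b_jE\zeta_j\ge0\quad\text{when } b_i=0.\tag{3.2}$$

In particular $h\ge0$.

Join $i$ and $j$ if $Q_{ij}\ne0$. Since $Q$ is positive definite, each component contains a site with positive field. We show that $Q_{ij}\le0$ for all $i\ne j$, by induction on the distance from $j$ to the set of such sites.

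Take a shortest path $j_0,\dots,j_d=j$ from that set. It has no chords, only $j_0$ has a nonzero field, and its links have $Q<0$ by induction. This settles the case of $i$ on the path. For other $i$, put $b=0$ off the path, $b_j=L$, and $b=1$ on the rest of the path. Then

$$E\zeta_j=\tanh(h_{j_0}b_{j_0})\prod_{l=1}^d\tanh(-Q_{j_{l-1}j_l}b_{j_{l-1}}b_{j_l})$$

is bounded away from zero as $L\to\infty$. Now (3.2) forces $Q_{ij}\le0$. ∎

**4. Weak dependence.** From here on $\rho$ is the Hamming metric. Write $z\preceq y$ if for each $i$ either $z_i=y_i$ or $z_i\le0\le y_i$. This is a closed partial order, and $(\mathrm C_K)$ asks for a coupling with $Z\preceq Y$. By Strassen's theorem (see Kamae, Krengel and O'Brien (1977)), one exists if and only if $EG(Z)\le EG(Y)$ for every bounded Borel $G$ increasing for $\preceq$. The letter $G$ will always denote such a function.

Let $(J_{ij})$ be a symmetric $n\times n$ matrix with zero diagonal and $\sum_j|J_{ij}|\le\frac12$. For $h>0$ consider the inequality

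$$\int G(y)\,2\sinh\Big(h\sum_iy_i\Big)p(y)\,dy\ge0,\qquad p(y)=\exp\Big(-\tfrac12\sum_iy_i^2-\sum_{i<j}J_{ij}y_iy_j\Big).\tag{4.1}$$

LEMMA 4.1. *Suppose that, after a change of scale,*

$$\Big(\sum_kr_ke^{ikx}\Big)^{-1}=1+\sum_{k\ne0}J_ke^{ikx},\qquad\sum_{k\ne0}|J_k|\le\tfrac12.$$

*If* (4.1) *holds for all $n$ and $G$, with $J_{ij}=J_{i-j}$ and $h=t(1+\sum_{k\ne0}J_k)$, then the median is minimax at level $\varepsilon$.*

PROOF. The densities $p(y)\exp(\pm h\sum y_i)$ have equal mass, so their normalizations have an ordered coupling. Index the coordinates by $-N,\dots,N$. The Neumann series for the inverse of the precision matrix shows that the means and covariances converge entrywise to those of $\mu_{\pm t}$. Since the order is closed, weak limits of the couplings give $(\mathrm C_K)$ for every $K$. ∎

We next express (4.1) in terms of clusters. Points with a zero coordinate are ignored. Put $z_{ij}=2|J_{ij}y_iy_j|$. For a set $\omega$ of pairs of sites, called *open bonds*, define

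$$w(y,\omega)=\exp\Big(-\tfrac12\sum_iy_i^2-\tfrac12\sum_{i<j}z_{ij}\Big)\prod_{\{i,j\}\in\omega}(e^{z_{ij}}-1)1\{J_{ij}y_iy_j<0\}.$$

Then $\sum_\omega w(y,\omega)=p(y)$. A *cluster* is a connected component of $\omega$, possibly a single site. Write

$$s_I=\sum_{i\in I}y_i,\qquad m_I=\sum_{i\in I}|y_i|,$$

and let $y^I$ be $y$ with its signs reversed on $I$. Reversing a cluster preserves $w$.

A *marked configuration* is a triple $\xi=(y,\omega,I)$ with $I$ a cluster of $\omega$. We have

$$2\sinh\Big(h\sum_iy_i\Big)=\sum_I2\sinh(hs_I)\,g(\xi)\tag{4.2}$$

with either of the choices

$$g(\xi)=\int_0^1\prod_{V\ne I}\big(\alpha e^{hs_V}+(1-\alpha)e^{-hs_V}\big)\,d\alpha,\tag{4.3a}$$

$$g(\xi)=\exp\Big(h\sum_{V<I}s_V-h\sum_{V>I}s_V\Big).\tag{4.3b}$$

Here $V$ runs over clusters, ordered by their least elements. The first identity follows by differentiating the product over all clusters in $\alpha$. The second is a telescoping sum.

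Let $\pi$ be the measure on marked configurations with density $wg$, and put $\Delta(\xi)=[G(y)-G(y^I)]^+$. The map $y\mapsto y^I$ preserves $\pi$ and reverses $s_I$. Hence the integral in (4.1) equals

$$\int2\sinh(hs_I)\,\Delta(\xi)\,d\pi.\tag{4.4}$$

If $I$ is a single negative site, then $\Delta=0$.

To *raise* a set $R$ of negative sites of $I$ is to give them positive values and close all their bonds. Call the result $(y',\omega')$. The set $I$ splits into clusters $I_1<\dots<I_\ell$ of $\omega'$. Let $\xi_j$ consist of $y'$ reversed on $I_{j+1}\cup\dots\cup I_\ell$, the bonds $\omega'$, and the mark $I_j$. We call the $\xi_j$ the *descendants* of $\xi$. Since $y\preceq y'$ and $(y')^I\preceq y^I$,

$$\Delta(\xi)\le[G(y')-G((y')^I)]^+\le\sum_{j=1}^\ell\Delta(\xi_j).\tag{4.5}$$

We use (4.5) to bound the negative part of (4.4) by its positive part.

LEMMA 4.2. *For each $H>0$ there is a $\kappa>0$ such that* (4.1) *holds for all $n$ and $G$ whenever $0<h\le H$ and $\max_i\sum_j|J_{ij}|\le\kappa$.*

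PROOF. Use (4.3a). Put $A=1+2\exp(9(2H+3)^2)$ and $\kappa=1/(16A^2)$. Call a site $i$ of a cluster $V$ *deep* if

$$y_i<-16\sum_{j\in V}|J_{ij}y_j|.$$

If $V$ has no deep site, its negative values have absolute sum at most $16\kappa m_V\le m_V/4$. Hence $s_V\ge m_V/2$.

*Step 1: raising.* Let $\xi$ have $s_I<0$ and $|I|\ge2$. Raise the least deep site $i$ of $I$ to the value $|y_i|/2$. Repeat, using the new clusters, until $I$ contains no deep site. Let $R$ be the set of raised sites. Then $R\ne\emptyset$ and $\ell\ge2$. In terms of the original values, $0>s_I\ge\frac12m_{I\setminus R}-m_R$, so

$$m_I\le3m_R.\tag{4.6}$$

For each descendant $\xi_j$ we have $g(\xi)\le e^{Hm_I}g(\xi_j)$. Also $2\sinh(h|s_I|)\le2he^{(H+1)m_I}$, and

$$w(y,\omega)\le w(y',\omega')\exp\Big(-\tfrac38\sum_Ry_i^2\Big)\prod_{\omega\setminus\omega'}(e^{z_{ij}}-1).$$

Apply (4.5) and change variables, with $\omega,I,R,j$ fixed. The negative part of (4.4) is then at most $\int L(\xi')\Delta(\xi')\,d\pi$, taken over those $\xi'$ whose marked cluster $C$ has no deep site, where

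$$L(\xi')=2h\sum2^{|R|}\exp\Big((2H+1)m_I-\tfrac38\sum_Ry_i^2\Big)\prod_{\omega\setminus\omega'}(e^{z_{ij}}-1).\tag{4.7}$$

The sum is over all $\xi$ having $\xi'$ as a descendant. Each is determined by $\xi'$, $R$ and $\omega\setminus\omega'$. Since $hm_C\le2\sinh(hs_C)$, it suffices to show that $L(\xi')\le hm_C$.

*Step 2: reduction to trees.* We adapt the tree-graph argument of Penrose (1967). When a site $i$ is raised out of its current cluster $V$, the rest of $V$ splits into clusters. Record the first open bond from $i$ to each. The recorded bonds form a spanning tree $\mathcal T$ on $I_1,\dots,I_\ell$.

Reading the procedure backwards, we see that $\omega'$ and the bonds recorded from any stage onward generate exactly the clusters present at that stage. Deepness depends only on the values and the clusters. So the procedure started from $\omega'\cup\mathcal T$ raises the same sites out of the same clusters.

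Thus $\xi'$, $R$ and $\mathcal T$ determine all the pairs $(i,V)$. Every bond of $\omega\setminus\omega'$ joins some such $i$ to its $V$, and $\sum_{j\in V}z_{ij}\le y_i^2/8$ by deepness. The sum of the products in (4.7), for given $R$ and $\mathcal T$, is therefore at most

$$\exp\Big(\tfrac18\sum_Ry_i^2\Big)\prod_{\mathcal T}z_{ij}.$$

By (4.6),

$$2^{|R|}\exp\Big((2H+1)m_I-\tfrac14\sum_Ry_i^2\Big)\le(A-1)^{|R|}e^{-2m_I}.$$

Now use $|y_i'|\le|y_i|\le2|y_i'|$ and sum over $R$. With all absolute values henceforth taken in $\xi'$,

$$L(\xi')\le2hAe^{-2m_C}\sum_{\mathcal T\ne\emptyset}\ \prod_{\{i,j\}\in\mathcal T}8|J_{ij}y_iy_j|\prod_{V\ne C}Ae^{-2m_V}.\tag{4.8}$$

The sum is over trees of clusters rooted at $C$, and $V$ runs over their other vertices.

*Step 3: summation.* Let $F_d(V)$ be the corresponding sum over trees rooted at $V$ of height at most $d$, the empty tree contributing 1. Let $V(i)$ be the cluster of $i$. Then

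$$F_{d+1}(V)\le\prod_{j\in V,\ i\notin V}\Big(1+8A|J_{ij}y_iy_j|e^{-2m_{V(i)}}F_d(V(i))\Big).$$

Since $8A\kappa\le1$ and $|y_i|e^{-m_{V(i)}}\le1$, induction gives $F_d(V)\le\exp(8A\kappa m_V)$. Therefore

$$L(\xi')\le2hAe^{-2m_C}(e^{8A\kappa m_C}-1)\le16A^2\kappa\,hm_C=hm_C.\qquad∎$$

THEOREM 4.1. *For every $\varepsilon_1\in(0,\frac12)$ there is a $c>0$ with the following property. If a stationary Gaussian process satisfies $\sum_{k\ne0}|r_k|\le c\,r_0$, then for the Hamming metric and all $0<\varepsilon\le\varepsilon_1$,*

$$\inf_SB(S,\varepsilon)=\sigma\Phi^{-1}(\tfrac12+\varepsilon),$$

*and the median attains the infimum.*

PROOF. Take $r_0=1$. The Fourier coefficients $q_k$ of $(\sum r_ke^{ikx})^{-1}$ satisfy $|q_0-1|+\sum_{k\ne0}|q_k|\le c/(1-c)$. Rescale so that $q_0=1$, and put $H=2\Phi^{-1}(\frac12+\varepsilon_1)$. For small $c$, the parameters in Lemma 4.1 satisfy $h\le H$ and $\sum|J_k|\le\kappa$. Apply Lemma 4.2. ∎

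**5. Autoregressions.** For nearest neighbor interactions the clusters are intervals. When $h$ is large, we can then count ancestors accurately enough to reach the critical interaction. Put

$$k(v)=1.05\,ve^{1.05v},\qquad\chi(x)=1-e^{-hx/5}.$$

For $v\ge0$,

$$k(v)e^{-2v}\le\sqrt2-1,\qquad1+\sqrt2\,k(v)\le e^{1.8v}.\tag{5.1}$$

The first inequality holds because $1.05/(0.95e)<0.41$. The second holds term by term in the power series, because $\sqrt2\,j(7/12)^j<1$ for all integers $j\ge1$.

LEMMA 5.1. *Let $J_{ij}=J$ for $|i-j|=1$, and $J_{ij}=0$ otherwise. If $0<J\le\frac14$ and $h\ge125$, then* (4.1) *holds for all $n$ and $G$.*

PROOF. Use (4.3b). Signs alternate along each cluster. An open bond contributes $2\sinh(J|y_iy_{i+1}|)$ to $w$, and a closed bond contributes $e^{-J|y_iy_{i+1}|}$.

Write $j\sim i$ if $j$ is a neighbor of $i$ within its cluster, and put $u_i=\sum_{j\sim i}|y_j|$. In this proof a site is *deep* if $y_i<-2Ju_i$. A cluster is *good* if it has no deep site. Each negative value in a good cluster is at most half the sum of its neighbors in absolute value. Hence a good cluster $[l,r]$ satisfies

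$$s_{[l,r]}\ge\tfrac12(y_l^++y_r^+),\tag{5.2}$$

including when $l=r$. By (4.4) it suffices to prove

$$\int_{I\text{ not good},\ |I|\ge2}e^{-hs_I}\Delta\,d\pi\le\int_{C\text{ good}}(1-e^{-2hs_C})e^{hs_C}\Delta\,d\pi.\tag{5.3}$$

*Step 1: raising.* On the left side fix $\omega$, $I$, the set $R$ of all deep sites of $I$, and the coordinates outside $R$. No two sites of $R$ are adjacent. The components of $I\setminus R$, called *pieces*, are good clusters once $R$ is raised.

For $i\in R$, let $c_i$ be the absolute value at its neighbor outside $I$, or zero if there is none. Integration over $y_i=-X$ produces the factor

$$N_i=\int_{2Ju_i}^\infty e^{-X^2/2+hX-Jc_iX}\prod_{j\sim i}2\sinh(JXy_j)\,dX.$$

Raise the sites of $R$ independently to values $x_i>0$ with densities

$$D_i^{-1}\chi(x)\,e^{-x^2/2+hx-J(u_i+c_i)x},$$

where $D_i$ is the normalizing constant. The Appendix shows that

$$N_i/D_i\le\prod_{j\sim i}k(hy_j/2).\tag{5.4}$$

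Average (4.5) over the raised values. By (4.3b), for every descendant $\xi_j$, the density of $\pi$ at $\xi_j$ times $e^{hs_{I_j}}$ equals

$$w(y',\omega')\,g(\xi)\exp\Big(h\sum_{i\in I}y_i'\Big).$$

The left side of (5.3) is consequently at most $\int_{C\text{ good}}L(\xi')e^{hs_C}\Delta(\xi')\,d\pi$, where now

$$L(\xi')=\sum_{(I,R)}\ \prod_{i\in R}\Big[\chi(x_i)\prod_{j\sim i}k(hy_j/2)\Big]\prod_{\text{pieces }P}e^{-2hs_P}.\tag{5.5}$$

The sum is over pairs $(I,R)$ from which $\xi'$ can descend, and $\sim$ refers to $I$. The factors are evaluated at $y'$, which is recovered on $I$ from $\xi'$ by reversing the signs to the right of $C$. We must show that $L(\xi')\le1-e^{-2hs_C}$.

*Step 2: continuations.* The interval $I$ consists of consecutive clusters of $\xi'$, which are alternately pieces and raised sites. Assign each factor $k(hy_j/2)$ in (5.5) to the piece containing $j$.

For a raised site at or to the right of $C$, let $\Theta$ be the sum, over all ways of continuing $I$ to its right, of the product of the factors lying to its right. The empty continuation contributes 1. We claim that $\Theta\le\sqrt2$, and argue by induction from the right.

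If there is no next cluster, or it cannot be a piece, then $\Theta=1$. Otherwise call it $P$, and let $v,v'$ be $h/2$ times the positive parts of its left and right end values. By (5.2), $hs_P\ge v+v'$. The continuation either stops with $P$ or passes to another raised site. Since $\chi\le1$, (5.1) gives

$$\Theta\le1+k(v)e^{-2v-2v'}\big(1+\sqrt2\,k(v')\big)\le\sqrt2.$$

The same bound holds for continuations to the left.

*Step 3: the marked cluster.* Define $v,v'$ in the same way for $C$. At least one of the two continuations from $C$ is nonempty. By (5.1) and (5.2), the terms of (5.5) in which $C$ is a piece total at most

$$e^{-2hs_C}\big[(1+\sqrt2\,k(v))(1+\sqrt2\,k(v'))-1\big]\le e^{-hs_C/5}-e^{-2hs_C}.$$

Those in which $C$ is a raised site total at most

$$\chi(s_C)(\sqrt2\cdot\sqrt2-1)=1-e^{-hs_C/5}.$$

The two bounds add to $1-e^{-2hs_C}$. ∎

THEOREM 5.1. *Let $\mu$ be Gaussian with $r_k=\sigma^2a^{|k|}$, $|a|<1$, and let $\rho$ be the Hamming metric. There are absolute constants $\varepsilon_0<\frac12$ and $a_0>0$ for which the following hold.*

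(i) *If $a<\sqrt3-2$, then at every level $\varepsilon\in(0,\frac12)$ some estimator* (2.2) *with $K=5$ has smaller bias than the median.*

(ii) *If $a\ge\sqrt3-2$, the median is minimax at every level $\varepsilon\in[\varepsilon_0,\frac12)$.*

(iii) *If $a\ge-a_0$, the median is minimax at every level $\varepsilon\in(0,\frac12)$.*

COMMENTS. By (i) and (ii), the median is minimax at some level if and only if $a\ge\sqrt3-2$. For a strictly concave metric, Theorem 3.1 puts the corresponding boundary for $M$ at $a=0$.

PROOF. If $a\ge0$, every $\Sigma_F^{-1}$ is tridiagonal with nonpositive off-diagonal entries, and Theorem 3.1(a) applies. Let $a<0$, and scale so that $\sigma^2=(1+a^2)/(1-a^2)$. In the notation of Lemma 4.1 the only nonzero interactions are

$$J_{\pm1}=J=\frac{-a}{1+a^2},\qquad\text{and}\qquad h=t(1+2J)\ge\Phi^{-1}(\tfrac12+\varepsilon).$$

We have $J\le\frac14$ exactly when $a\ge\sqrt3-2$. Thus Lemmas 4.1 and 5.1 give (ii), with $\varepsilon_0=\Phi(125)-\frac12$. Part (iii) follows from (ii) and Theorem 4.1 with $\varepsilon_1=\varepsilon_0$.

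For (i), choose $b$ with $\frac12<b<2J$. Let $U$ be the set of $(y_{-2},\dots,y_2)$ with

$$y_{\pm2}\in(0,1),\qquad y_0\in(L,L+1),\qquad y_{\pm1}\in(-bL-1,-bL)\cup[0,\infty).$$

Its indicator is increasing for $\preceq$. Let $U'$ be the part of $U$ on which both $y_{-1}$ and $y_1$ are negative.

Under $\mu_t$, given even coordinates as above, the two odd coordinates are independent with weights

$$\exp\big(-y^2/2-J(L+O(1))y+hy\big).$$

As $L\to\infty$, the integral of this weight over $[0,\infty)$ stays bounded. Its integral over $(-bL-1,-bL)$ is $\exp((Jb-b^2/2)L^2+O(L))$, which tends to infinity. Hence $\mu_t(U)=(1+o(1))\mu_t(U')$. But on $U'$,

$$\frac{d\mu_t^5}{d\mu_{-t}^5}=\exp\big(2h(1-2b)L+O(1)\big)\to0$$

uniformly. So $\mu_t(U)<\mu_{-t}(U)$ for large $L$. Condition $(\mathrm C_5)$ fails, and Lemma 2.2(b) applies. ∎

**6. Discussion and applications.** Wherever the median has been shown to be minimax, one ergodic process lies within $\varepsilon$ of both $\mu_t$ and $\mu_{-t}$. The lower bound therefore holds at every sample size: for one of these two locations, any estimator errs by at least $t$ with probability at least $\frac12$. Neither long blocks nor knowledge of the covariance can prevent this.

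Far below the threshold, the gain from blocks is large. For $\varepsilon<\frac14$, the median of the averages $(x_i+x_{i+1})/2$ has bias at most

$$\sigma\sqrt{(1+a)/2}\ \Phi^{-1}(\tfrac12+2\varepsilon),$$

since at most a fraction $2\varepsilon$ of these averages is altered.

For a matching order, let $\tau^2=\sigma^2(1-a^2)/(1+a^2)$ be the variance of $X_0$ given all other coordinates. Move the mean from $-u$ to $u$ one coordinate at a time, using a maximal coupling given the other coordinates. This shows that $\bar\rho(\mu_u,\mu_{-u})\le2\Phi(u/\tau)-1$. The proof of Lemma 2.2(a) then gives $B(S,\varepsilon)\ge\tau\Phi^{-1}(\frac12+\varepsilon)$ for every $S$. For fixed $\varepsilon<\frac14$, the minimax bias is thus of exact order $\sigma\sqrt{1+a}$ as $a\to-1$, while the bias of the median does not depend on $a$.

The constants $c$, $a_0$ and $\frac12-\varepsilon_0$ supplied by our proofs are far too small for numerical use. We have not decided whether the median is minimax when $\sqrt3-2\le a<-a_0$ and $\varepsilon<\varepsilon_0$, outside the range covered by Theorem 4.1. We conjecture that it is.

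## APPENDIX

*Proof of* (5.4). Drop the index $i$. Put $d=2Ju$, $\gamma=d/2+Jc$ and $v_j=hy_j/2$, so that $hd\le\sum v_j$. Let $q\in\{1,2\}$ be the number of neighbors $j$. Let $x$ have density proportional to $e^{-x^2/2+(h-\gamma)x}$ on $(0,\infty)$.

Use $2\sinh(JXy_j)\le e^{JXy_j}Xv_j/h$ and substitute $X=x+d$. This gives

$$\frac ND\le e^{hd-Jcd}\,\frac{E[((x+d)/h)^q]}{E\chi(x)}\prod_jv_j.\tag{A.1}$$

Let $b=Ex$ and $b_2=(Ex^2)^{1/2}$. The ratio of the density of $x$ to the exponential density with mean $b$ is log-concave, so it exceeds one on an interval. Subtracting from a convex function its chord over that interval shows that its mean at $x$ is at most its mean under the exponential law. Hence

$$b_2^2\le2b^2,\qquad1/E\chi(x)\le1+5/(hb).$$

Integration by parts gives $b_2^2=1+(h-\gamma)b$. It follows that $b_2\le h+1$ and $1/b\le2+\gamma$.

Put $\eta=(1+d)/h$. Then $(b_2+d)/h\le1+\eta$, and

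$$\begin{aligned}e^{-Jcd}\Big(1+\frac5{hb}\Big)\frac{b_2+d}h&\le1+\eta+\frac5{h^2}\Big(\sqrt2+2d+\frac{d^2}2+Jcd\,e^{-Jcd}\Big)\\&\le1+\eta+10\eta^2\le e^{5\eta}.\end{aligned}$$

Since $E(x+d)^q\le(b_2+d)^q$, (A.1) yields

$$\frac ND\le e^{hd+6\eta}\prod_jv_j\le e^{6/h}\prod_jv_je^{(1+6/h^2)v_j}.$$

For $h\ge125$, both $e^{6/h}$ and $1+6/h^2$ are less than $1.05$. ∎

## REFERENCES

BOENTE, G., FRAIMAN, R. and YOHAI, V. J. (1987). Qualitative robustness for stochastic processes. *Ann. Statist.* **15** 1293–1312.

COHEN-ALLORO, O. and PELED, R. (2017). Rarity of extremal edges in random surfaces and other theoretical applications of cluster algorithms. arXiv:1711.00259.

DONOHO, D. L. and LIU, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* **16** 552–586.

EDWARDS, R. G. and SOKAL, A. D. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D* **38** 2009–2012.

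GASTWIRTH, J. L. and RUBIN, H. (1975). The behavior of robust estimators on dependent data. *Ann. Statist.* **3** 1070–1100.

GRAY, R. M., NEUHOFF, D. L. and SHIELDS, P. C. (1975). A generalization of Ornstein's $\bar d$ distance with applications to information theory. *Ann. Probability* **3** 315–328.

HAMPEL, F. R. (1971). A general qualitative definition of robustness. *Ann. Math. Statist.* **42** 1887–1896.

HOLLEY, R. (1974). Remarks on the FKG inequalities. *Comm. Math. Phys.* **36** 227–231.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

KAMAE, T., KRENGEL, U. and O'BRIEN, G. L. (1977). Stochastic inequalities on partially ordered spaces. *Ann. Probability* **5** 899–912.

LIU, Z., PARK, J., REKATSINAS, T. and TZAMOS, C. (2021). On robust mean estimation under coordinate-level corruption. *Proc. 38th Internat. Conf. Machine Learning.* arXiv:2002.04137.

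McCANN, R. J. (1999). Exact solutions to the transportation problem on the line. *Proc. Roy. Soc. London Ser. A* **455** 1341–1380.

PAPANTONI-KAZAKOS, P. and GRAY, R. M. (1979). Robustness of estimators on stationary observations. *Ann. Probability* **7** 989–1002.

PENROSE, O. (1967). Convergence of fugacity expansions for classical systems. In *Statistical Mechanics: Foundations and Applications* (T. A. Bak, ed.). Benjamin, New York.

PORTNOY, S. L. (1979). Further remarks on robust estimation in dependent situations. *Ann. Statist.* **7** 224–231.

VILLANI, C. (2003). *Topics in Optimal Transportation.* Amer. Math. Soc., Providence.
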